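# On the Gaussian Distribution of Features about Their Centroids in Self-Organizing Maps

Claude

*Autonomous unpublished manuscript*

**Kohonen's self-organizing map is studied in any dimension, with a neighborhood that shrinks to the winner and regular gains of order $n^{-\gamma}$. The input density is smooth on a compact convex polytope and has convex support, and the initial weights are distinct points of that support. For $0<\gamma<3/5$ we prove that the differences between the weights and the centroids of their current input subsets, divided by the square root of the gain, are asymptotically gaussian, with a covariance that is an explicit function of the current weights. The weights are not assumed to converge, and the equilibria may be nonisolated and arbitrarily degenerate. For $\gamma<2/3$ the same law holds along a set of time steps of density one. A single smooth positive density on an interval shows that neither $3/5$ nor $2/3$ can be increased.**

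## 1 Introduction

Yin and Allinson (1995) stated that the weights, or features, of the self-organizing map (SOM) (Kohonen 1984) become gaussian and approach the centroids of their input subsets once the neighborhood has shrunk to the winner. Their argument presupposes that the subsets converge and that each neuron is updated at bounded intervals. It also treats the coefficients in a weighted sum of inputs as nonrandom, although they depend on the inputs through the winners.

The approach to equilibrium was later proved for the winner-only algorithm under separation conditions on the trajectory (Pagès 1998; see also Patra 2011) or on the equilibria (Dasgupta *et al.* 2022). The results on the distribution that we know of are local. Ritter and Schulten (1988) used a Fokker–Planck approximation near an equilibrium. The Central Limit Theorem of Pelletier (1998) holds on the event of convergence to an equilibrium with positive definite Hessian. Dereich and Kassing (2023) treat averaged iterates, centered at their projection on a manifold of minima. They require convergence to that manifold and a nondegenerate Hessian in its normal directions. For a map of realistic size the equilibria are unknown, so such conditions can rarely be checked.

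Here we remove these conditions by comparing each feature with the centroid of its *current* subset. For smooth densities with convex support, as specified in Section 2, and gains of order $n^{-\gamma}$ with $\gamma<3/5$, this difference is always asymptotically gaussian. For $\gamma<2/3$ it is so along a set of steps of density one (Theorem 4.2). Both exponents are optimal (Theorem 5.1).

The main tool is a Central Limit Theorem for stochastic gradient recursions with arbitrary critical sets (Theorem 4.1). The difficulty is that a trajectory may cross a long plateau and then move quickly just at the time of observation. We show that fast motion takes little time in total, and that the noise makes its timing much more uncertain than this total.

## 2 The SOM Algorithm in Gradient Form

Let $\mathbf Y$ be a finite set of neurons on any lattice. The inputs $x(n)\in\mathbb R^N$ are independent, with density $f$ and support $\mathbf X$. The winner $\nu(n)$ is the neuron whose weight is nearest to $x(n)$, and

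$$w_c(n+1)=w_c(n)+\alpha(n)\,h(c,\nu(n),n)\,[x(n)-w_c(n)],\qquad c\in\mathbf Y. \tag{2.1}$$

Throughout, $C$ and $c_0$ denote positive constants that may change from line to line, and $\asymp$ means comparable up to such constants. We assume the following.

- **(S1)** $f=\varphi 1_Q$, where $Q$ is a compact convex polytope and $\varphi\in C^\infty(\mathbb R^N)$, and $\mathbf X$ is convex. The initial weights are distinct points of $\mathbf X$, independent of the inputs.
- **(S2)** $0\le h\le1$, $h(c,c,n)=1$, and $h(c,\nu,n)\le C\alpha(n)$ for $c\ne\nu$.
- **(S3)** $0<\alpha(n)<1$, and for some $0<\gamma<1$ and all $n\ge1$, $\alpha(n)\asymp n^{-\gamma}$ and $|\alpha(n+1)-\alpha(n)|\le C\alpha(n)/n$.

Condition S1 includes the uniform density on a cube and every smooth density on $\mathbb R^N$ with compact convex support. Condition S2 includes every stepped neighborhood that eventually contains only the winner.

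Write $w=(w_c)\in\mathbb R^d$, $d=N|\mathbf Y|$, and let $\mathcal D$ be the set of configurations of distinct points of $\mathbf X$. For a given winner, two distinct weights can merge for at most one value of the input. Hence $w(n)\in\mathcal D$ almost surely (a.s.).

The input subset $\mathbf X_c(w)$ is the closed Voronoi cell of $w_c$. For $w\in\mathcal D$ it has probability $P_c(w)>0$ and a centroid $m_c(w)$. The distortion and its gradient are

$$V(w)=\frac12\int\min_c|x-w_c|^2f(x)\,dx,\qquad \nabla_cV(w)=P_c(w)\,[w_c-m_c(w)]. \tag{2.2}$$

Keeping the cells fixed while moving the weights gives

$$V(w+s)\le V(w)+\nabla V(w)\cdot s+\tfrac12|s|^2. \tag{2.3}$$

Let $\xi(w,x)$ have components $(x-w_c)1_{\mathbf X_c(w)}(x)+\nabla_cV(w)$. It is bounded and has mean zero, and we denote its covariance by $\Gamma(w)$. By S2, equation 2.1 becomes

$$w(n+1)=w(n)-\alpha(n)\nabla V(w(n))+\alpha(n)\xi(w(n),x(n))+O(\alpha(n)^2). \tag{2.4}$$

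Its natural time is $t_n=\sum_{k<n}\alpha(k)\asymp n^{1-\gamma}$.

## 3 The Approach to Equilibrium from the Initial States

Let $\mathcal C=\{w\in\mathcal D:\nabla V(w)=0\}$. This preparatory section shows that the recursion ends up near $\mathcal C$, where it is regular. A separation property like part (a) below is known for Lloyd's algorithm (Emelianenko *et al.* 2008).

**Lemma 3.1.** *(a) $\mathcal C$ is compact, and $|\nabla V|$ is bounded away from zero on the part of $\mathcal D$ outside any neighborhood of $\mathcal C$.*

*(b) Each point of $\mathcal D$ has a neighborhood in $\mathbb R^d$ on which $V$ has a Lipschitz Hessian, $\Gamma$ is Lipschitz, and*

$$E|\xi(w,x)-\xi(w',x)|^2\le C|w-w'|. \tag{3.1}$$

*Proof.* (a) It suffices to show that a convergent sequence in $\mathcal D$ along which $\nabla V\to0$ has a limit with distinct components. Suppose that several weights tend to one point of $\mathbf X$. Their cells eventually cover a fixed ball about that point. Along a subsequence, one of them therefore has $P_c\ge p>0$.

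Let $w_{c'}$ be another of these weights, and let $e$ be the unit vector from $w_{c'}$ to $w_c$. On $\mathbf X_c$ we have $(x-w_c)\cdot e\ge-|w_c-w_{c'}|/2$. Since $f$ is bounded with compact support, there is a fixed $s>0$ for which the slab $|(x-w_c)\cdot e|\le s$ has probability at most $p/2$. Thus $-\nabla_cV\cdot e\ge sp/2-o(1)$, a contradiction.

(b) Fix $w^0\in\mathcal D$ and an interior point $x^0$ of $\mathbf X_c(w^0)\cap Q$. For $w$ near $w^0$,

$$\mathbf X_c(w)\cap Q=\{x:a_i(w)\cdot(x-x^0)\le1\text{ for all }i\},$$

with one smooth vector $a_i$ for each other neuron and for each facet of $Q$. These vectors are distinct. Indeed, different neurons give different bisectors, and a bisector strictly separates two points of $Q$.

For smooth $\psi$, polar coordinates give

$$\int_{\mathbf X_c(w)\cap Q}\psi\,dx=\int_{|e|=1}\Psi\big(e,\max_i a_i(w)\cdot e\big)\,de,\qquad \Psi(e,q)=\int_0^{1/q}\psi(x^0+te)\,t^{N-1}dt.$$

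The maximum is bounded away from zero, and the maximizing index is unique for almost every $e$. We may therefore differentiate under the integral. The maximizing indices for $w$ and $w'$ differ only where $|(a_i(w)-a_j(w))\cdot e|\le C|w-w'|$ for some $i\neq j$, and this set has measure $O(|w-w'|)$. So the derivative is Lipschitz.

Taking for $\psi$ the products of $\varphi$ with polynomials proves the claims about $V$ and $\Gamma$. Finally, the winners for $w$ and $w'$ differ with probability $O(|w-w'|)$, which gives 3.1. □

On $\mathcal C$ the matrix $\Gamma$ is block diagonal, with positive definite blocks $\int_{\mathbf X_c}(x-w_c)(x-w_c)^Tf\,dx$. Choose a finite union $\mathcal K$ of closed cubes with $\mathcal C$ in its interior. Take it so small that on $\mathcal K$ the weights are distinct, part (b) applies, all $P_c$ are positive, and $\Gamma$ is positive definite. Let $0\le\chi\le1$ be smooth, supported in the interior of $\mathcal K$, and equal to one on an open set $\mathcal O\supset\mathcal C$.

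We say that a function $U$ has *few near-critical values* if, for every $\eta>0$ and $0<s\le1$, the set $U(\{|\nabla U|\le s\})$ can be covered by $C_\eta s^{-\eta}$ intervals of length $s$. By the quantitative Sard theorem (Yomdin 1983), every $C^\infty$ function on a closed ball has this property, and hence so does every $C^\infty$ function on a compact manifold. The distortion need not be $C^\infty$, so a further argument is required.

**Lemma 3.2.** *The function $\chi V$ has few near-critical values.*

*Proof.* For $w\in\mathcal K$, each polytope $\mathbf X_c(w)\cap Q$ can be triangulated with a fixed number of simplices, if degenerate ones are allowed. Let $\mathcal T$ be the set of pairs $(w,z)$, where $w\in\mathcal K$ and $z$ lists the vertices of that many simplices in each $\mathbf X_c(w)\cap Q$. We require the simplices to have nonnegative oriented volumes, disjoint interiors, and total volume equal to that of $Q$.

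The set $\mathcal T$ is compact and semialgebraic, and it projects onto $\mathcal K$. Integration over the simplices shows that $\chi(w)V(w)$ agrees on $\mathcal T$ with a $C^\infty$ function of $(w,z)$.

By the uniformization theorem (Bierstone and Milman 1988, Theorem 0.1), a compact semialgebraic set is the image of a compact real analytic manifold under an analytic map. Let $\pi$ be the $w$ component of such a map onto $\mathcal T$. Then $(\chi V)\circ\pi$ is $C^\infty$, and its gradient is at most $C|\nabla(\chi V)|\circ\pi$ in norm. Yomdin's theorem applied to this function proves the lemma. □

The next lemma follows the usual Lyapunov argument of stochastic approximation (Benaïm 1999).

**Lemma 3.3.** *The distance from $w(n)$ to $\mathcal C$ tends to zero a.s.*

*Proof.* By 2.3, 2.4, Azuma's inequality and the Borel–Cantelli lemma, a.s.

$$V(w(m))\le V(w(n))-\sum_{n\le k<m}\alpha(k)|\nabla V(w(k))|^2+o(1) \tag{3.2}$$

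as $n\to\infty$, uniformly for $0\le t_m-t_n\le2$.

Suppose that $V(w(n))$ does not converge. By Lemma 3.2, the compact set $V(\mathcal C)$ has measure zero. So some interval $J=[v-2s,v+2s]$ between the lower and upper limits avoids it, and $|\nabla V|\ge c_0$ whenever $V\in J$.

Divide time into periods of nearly equal length, so short that $V$ changes by less than $s$ in each. A late period starting below $v-s$ ends below $v$. By 3.2, one starting in $[v-s,v]$ ends lower than it started. Hence $\limsup V(w(n))\le v+s$, a contradiction.

Thus $V(w(n))$ converges, and the sums in 3.2 tend to zero. Since $w(n)$ has bounded speed in the time $t_n$, Lemma 3.1(a) gives the result. □

## 4 The Limiting Distribution of the Feature Space

By 2.2, the difference between a feature and its centroid is a component of the gradient divided by $P_c$. We therefore need a Central Limit Theorem for the gradient.

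For a function with Hessian $H(w)$, let $H_+$ be obtained from $H$ by replacing its negative eigenvalues by zero. Put

$$\Sigma(w)=\int_0^\infty H_+e^{-tH_+}\,\Gamma(w)\,e^{-tH_+}H_+\,dt. \tag{4.1}$$

In an eigenbasis of $H$, with eigenvalues $\lambda_p$, its entries are $\Gamma_{pq}\lambda_p\lambda_q/(\lambda_p+\lambda_q)$ when $\lambda_p,\lambda_q>0$, and zero otherwise. Since $\|H_+e^{-tH_+}\|\le1/t$, the matrix $\Sigma$ is continuous even where $H$ is singular.

Below, $G$ is a standard gaussian vector in $\mathbb R^d$, independent of the algorithm. The following theorem is proved in the Appendix.

**Theorem 4.1.** *Let the gains satisfy S3. Let $w(n+1)\in\mathbb R^d$ be a measurable function of $n$, $w(n)$ and $x(n)$, where the $x(n)$ are independent identically distributed vectors, independent of $w(0)$. Assume the following.*

*(i) $U$ is a compactly supported $C^2$ function on $\mathbb R^d$, with Lipschitz Hessian $H$ and few near-critical values.*

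*(ii) The distance from $w(n)$ to a compact subset $\mathcal C$ of an open set $\mathcal O$ tends to zero a.s. Whenever $w(n)\in\mathcal O$, equation 2.4 holds with $U$ in place of $V$ and a nonrandom constant in the remainder.*

*(iii) On $\mathcal O$ the noise $\xi$ is bounded, has mean zero and satisfies 3.1. Its covariance extends to a bounded, Lipschitz, uniformly positive definite function $\Gamma$ on $\mathbb R^d$.*

*If $\gamma<3/5$, then for every bounded continuous $F$,*

$$EF\Big(w(n),\frac{\nabla U(w(n))}{\sqrt{\alpha(n)}}\Big)-EF\big(w(n),\Sigma(w(n))^{1/2}G\big)\longrightarrow0, \tag{4.2}$$

*and the negative part of $H(w(n))$ tends to zero in probability. If $\gamma<2/3$, both conclusions hold along a nonrandom set of integers of density one, independent of $F$.*

For the SOM take $U=\chi V$, and extend the covariance as $\chi\Gamma+(1-\chi)I$. Lemmas 3.1–3.3 give conditions (i)–(iii).

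The Hessian of $V$ is explicit (compare Pollard 1982). Let $F_{cc'}$ be the common face of two cells. Under a displacement $s$ of the weights, it moves toward $w_{c'}$ with normal velocity $[(x-w_c)\cdot s_c-(x-w_{c'})\cdot s_{c'}]/|w_c-w_{c'}|$. Hence

$$
\begin{aligned}
H_{cc'}&=\int_{F_{cc'}}\frac{(x-w_c)(x-w_{c'})^T}{|w_c-w_{c'}|}\,f\,dS\qquad(c'\ne c),\\
H_{cc}&=P_cI-\sum_{c'\ne c}\int_{F_{cc'}}\frac{(x-w_c)(x-w_c)^T}{|w_c-w_{c'}|}\,f\,dS.
\end{aligned}\tag{4.3}
$$

Using this Hessian in 4.1, define

$$R_c(n)=\frac{w_c(n)-m_c(w(n))}{\sqrt{\alpha(n)}},\qquad S_{cc'}(w)=\frac{\Sigma_{cc'}(w)}{P_c(w)P_{c'}(w)}.$$

Our main result is the following.

**Theorem 4.2.** *Assume S1–S3. Then $w_c(n)-m_c(w(n))\to0$ a.s. and in mean square. If $\gamma<3/5$, then for every bounded continuous $F$,*

$$EF\big(w(n),R(n)\big)-EF\big(w(n),S(w(n))^{1/2}G\big)\longrightarrow0. \tag{4.4}$$

*Moreover, with probability tending to one, $\operatorname{tr}S_{cc}(w(n))\ge c_0$ for every neuron $c$, so that $\sqrt{\alpha(n)}$ is the exact scale. If $\gamma<2/3$, these last two conclusions hold along a nonrandom set of integers of density one.*

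*Proof.* The functions $1/P_c$ are continuous and bounded near $\mathcal C$. The first statement follows from Lemma 3.3 and bounded convergence, and 4.4 follows from 4.2.

By Theorem 4.1, $w(n)$ approaches, in probability, the compact set of points of $\mathcal C$ at which $H$ is positive semidefinite. It remains to show that $\Sigma_{cc}\ne0$ at such a point. If $\Sigma_{cc}=0$, then 4.1 gives $H_{cc'}=0$ for all $c'$, including $c'=c$. For $c'\neq c$ and the unit normal $e$ of $F_{cc'}$,

$$e^TH_{cc'}e=-\tfrac14|w_c-w_{c'}|\int_{F_{cc'}}f\,dS.$$

So all the surface integrals for this neuron vanish. Then $H_{cc}=P_cI\ne0$, a contradiction. □

Suppose that the weights converge to an equilibrium $w^*$ with positive definite Hessian. Then $w(n)-w^*=(H^{-1}+o(1))\nabla V(w(n))$, and we recover the classical gaussian law about the final centroids, with covariance $H^{-1}\Sigma H^{-1}$.

The motion of the cell boundaries matters even in the simplest case. For two neurons and uniform inputs on $[0,1]$ we have $\Gamma=I/96$, $H_{11}=3/8$ and $H_{12}=-1/8$. The limiting law of a feature has variance $\alpha(n)/128$ about its current centroid and $\alpha(n)/64$ about its final centroid. Treating the cells as fixed would give $\alpha(n)/96$.

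## 5 The Effect of Faster Decreasing Gains

Equation 4.4 implies that $R(n)$ is bounded in probability. Beyond our two exponents even this can fail.

**Theorem 5.1.** *There is a positive $C^\infty$ density on $[-1,1]$ with the following property. Take two neurons, winner-only updates, $w(0)=(-1/2,1/2)$, and any gains satisfying S3. If $\gamma>3/5$, there is a nonrandom sequence $n_j\to\infty$ such that $|R(n_j)|\to\infty$ with positive probability. If $\gamma>2/3$, then $|R(n)|\to\infty$ with positive probability.*

*Proof.* We build a slow drift with occasional bursts, and show that the noise cannot disturb their timing.

*The velocity.* Put $v(z)=0$ for $z\ge0$. For $z=-1/s<0$, put

$$v(z)=\exp\{-s(7+\cos s)/8\},\qquad\Theta(z)=\int_{-1}^z\frac{dz'}{v(z')}.$$

The function $v$ is $C^\infty$. For large $s$ we have $|v'|\le Cs^3v$ and $c_0s^{-3}e^s\le\Theta\le e^s$. For the lower bound, integrate over an interval of length $1/s$ just before the last multiple of $2\pi$ below $s$. Hence, as $z\uparrow0$,

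$$\Theta^{-1-o(1)}\le v\le\Theta^{-3/4},\qquad|v'|\le\Theta^{o(1)}v. \tag{5.1}$$

At the points $z^{(j)}=-1/((2j+1)\pi)$ we have $v=\Theta^{-3/4-o(1)}$.

*The density.* Near $p=1/2$ solve

$$\frac{dI}{dp}=-\beta,\qquad\frac{dA}{dp}=\frac{\beta-m_1}{2p^2}+\frac{m_2-\beta}{2(1-p)^2},\qquad I(\tfrac12)=\tfrac14,\quad A(\tfrac12)=0,$$

where $m_1=-I/p$, $m_2=I/(1-p)$ and $\beta=(m_1+m_2)/2-v(A)$. At $p=1/2$ we have $\beta=0$, and each of $m_1$, $m_2$, $\beta$ has derivative one. Thus $f_0=dp/d\beta$ is smooth and positive near $\beta=0$.

Choose a smooth positive $f$ that equals $f_0$ near zero and has the same mass and first moment as the uniform density on each of $[-1,0]$ and $[0,1]$. To obtain it, alter the uniform density on a very short interval, and correct the four integrals by small bumps elsewhere.

For configurations near $w(0)$ with boundary $\beta=(w_1+w_2)/2$, the cell probabilities are then $p$ and $1-p$, and the centroids are $m_1$ and $m_2$. As functions of $\beta$ they satisfy $A'=\frac12(m_1'/P_1+m_2'/P_2)$.

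*Coordinates.* Put $r_c=m_c-w_c$, so that the mean increment of $w_c$ is $\alpha(n)P_cr_c$. Define

$$z=A(\beta)-\tfrac12(r_1/P_1+r_2/P_2),\qquad y=r_1-r_2.$$

Then $\partial z/\partial w_c=1/(2P_c)+O(|r|)$, and $\nabla y\to(-1,1)$ as $w\to w(0)$. So $(z,y)$ are local coordinates. Also

$$\tfrac12(r_1+r_2)=v(A(\beta))=v(z)+O(|v'(z)||r|+|r|^2).$$

In a small neighborhood $|z|,|y|\le2y_*$ this gives

$$c_0v(z)\le|r|\le C(|y|+v(z)). \tag{5.2}$$

The mean velocity of $z$ is $(r_1+r_2)/2+O(|r|^2)$, and that of $y$ is $-y/2+o(|r|)$. Writing $E_k$ for expectation given the past at step $k$, we obtain

$$
\begin{aligned}
E_kz_{k+1}&=z_k+\alpha(k)\big[v(z_k)+O\big(v'(z_k)^2+|r(k)|^2+\alpha(k)\big)\big],\\
E_ky_{k+1}^2&\le(1-\alpha(k)/2)\,y_k^2+C\alpha(k)\,[v(z_k)^2+\alpha(k)].
\end{aligned}\tag{5.3}
$$

*Timing.* We have $\alpha(k)\asymp t_k^{-\kappa}$ with $\kappa=\gamma/(1-\gamma)>3/2$. Choose $\omega$ with $\max\{1/2,(3-\kappa)/2\}<\omega<3/4$.

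For large $k_0$, the event that $|\Theta(z_{k_0})-t_{k_0}|<1$ and $|y_{k_0}|<t_{k_0}^{-3/4}$ has positive probability. Indeed, two inputs can bring the weights to any prescribed configuration near $w(0)$, and further inputs equal to $w_1$ leave it unchanged. Small perturbations of these inputs have a small effect.

Condition on this event. Let $\zeta$ be the first $k\ge k_0$ with $|y_k|\ge y_*$ or $|\Theta(z_k)-t_k|>t_k^\omega$. Before $\zeta$ we have $z_k\sim-1/\ln t_k$. So one step keeps $z$ negative and changes $v(z)$ by a factor $1+o(1)$.

By 5.1, the last term in the second line of 5.3 is at most $C\alpha(k)t_k^{-3/2}$. Induction gives $E[y_k^21_{k<\zeta}]\le Ct_k^{-3/2}$. Summation and optional stopping show that the probability of stopping because $|y|\ge y_*$ is $O(t_{k_0}^{-1/2})$.

By Taylor's formula, the increment of $\Theta(z_k)-t_k$ before $\zeta$ is the sum of two terms. The first is a martingale difference bounded by $\alpha(k)t_k^{1+o(1)}$. The second has expected absolute value at most $\alpha(k)t_k^{-1/2+o(1)}$. By the choice of $\omega$,

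$$\sum_k\alpha(k)t_k^{2-\kappa-2\omega+o(1)}<\infty,\qquad\sum_k\alpha(k)t_k^{-1/2-\omega+o(1)}<\infty.$$

Divide the increments by $t_k^\omega$. By the inequalities of Doob and Markov, all their partial sums are at most $1/4$ in absolute value, with probability tending to one as $k_0\to\infty$. Summation by parts then gives $|\Theta(z_k)-t_k|\le1+t_k^\omega/2$ for $k\le\zeta$. Hence $\zeta=\infty$ with positive probability.

On this event, 5.1 and 5.2 give $|R(n)|\ge t_n^{\kappa/2-1-o(1)}$, which diverges if $\gamma>2/3$.

For any $\gamma>3/5$, let $n_j$ be the first $n$ with $t_n\ge\Theta(z^{(j)})$. Since $|d\ln v/d\Theta|=|v'|\le\Theta^{-3/4+o(1)}$ and $\omega<3/4$, we have $v(z_{n_j})\sim v(z^{(j)})$. Therefore $|R(n_j)|\ge t_{n_j}^{\kappa/2-3/4-o(1)}\to\infty$. □

## 6 Conclusions

Under S1–S3, the features of the SOM have a gaussian law about their current centroids for $\gamma<3/5$, whatever the set of equilibria. The law holds along a set of steps of density one for $\gamma<2/3$. With larger exponents the respective statements fail, so some further assumption, such as nondegeneracy, is then necessary. We have not decided the endpoint cases $\gamma=3/5$ and $\gamma=2/3$. Our results make no assertion about topological ordering or about convergence of the weights to a single configuration.

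## Appendix: Proof of Theorem 4.1

Write $g=\nabla U$ and $\sigma=\Gamma^{1/2}$, and let $\mu(y)=\max\{0,-\lambda_{\min}(H(y))\}$. These functions are bounded and Lipschitz.

### A.1 A Measure of Local Minimality

Put $q_y(s)=2g(y)\cdot s+s^TH(y)s$ and

$$\ell(y)=\min\{l\ge0:\ q_y(s)+l|s|^2+l^3\ge0\text{ for all }s\}.$$

This is a variant of the stationarity measure of Nesterov and Polyak (2006). We shall use three properties:

$$\mu\le\ell\le\mu+|g|^{1/2},\qquad(g\cdot s)^2\le\ell^3\,s^T(H+\ell I)s, \tag{A.1}$$

$$\ell(y+z)\le C\big(\ell(y)+|z|+|z^TH(y)z|^{1/3}\big). \tag{A.2}$$

The inequalities A.1 follow by considering the quadratic along lines through zero. For A.2, let $l$ denote the bracket. Then

$$q_{y+z}(s)=q_y(z+s)+q_y(-z)-2z^TH(y)z+O(|z|^2|s|+|z||s|^2)\ge-C(l|s|^2+l^3).$$

In particular, $\ell$ is bounded, $|g|\le C\ell^{3/2}$, and $\ell(y+z)\le C(\ell(y)+|z|^{2/3})$ for $|z|\le1$.

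The aim of the next two subsections is to show that, for a small $\varepsilon>0$,

$$p_n:=\Pr\{\ell(w(n))>\alpha(n)^{1/4+\varepsilon}\}\longrightarrow0 \tag{A.3}$$

if $\gamma<3/5$, and that the Cesàro means of $p_n$ tend to zero if $\gamma<2/3$.

### A.2 An Occupation Bound for a Diffusion

Let $\alpha$ be small and put $b=\ln(1/\alpha)$. For a Brownian motion $B$ and a nonrandom function $a(u)\asymp\alpha$, consider

$$dY_u=-g(Y_u)\,du+\sqrt{a(u)}\,\sigma(Y_u)\,dB_u. \tag{A.4}$$

Girsanov's theorem and Pinsker's inequality give the following fact.

**(G)** Adding an adapted drift $\beta_u$ with $\int|\beta_u|^2du\le\vartheta\alpha$ a.s. changes the law of the path by at most $C\sqrt\vartheta$ in total variation.

The first lemma uses the two-trajectory argument of Jin *et al.* (2017). The scale $\alpha^{1/3}$ also appears in Fang *et al.* (2019).

**Lemma A.1.** *Let $Y_0=y$ and $\mu=\mu(y)\ge\alpha^{1/3}$. For small $\alpha$, with probability at least $1/4$, the path leaves the ball of radius $\mu/b^2$ about $y$ by time $T=b/\mu$.*

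*Proof.* Let $e$ be a unit vector with $H(y)e=-\mu e$. Let $Y'$ have the same initial point and Brownian motion as $Y$, and the added drift $\alpha^{2/3}\exp(\mu u)1_{u\le1}\,e$. By (G), the two laws differ by $o(1)$. Put

$$W_u=\alpha^{-2/3}\exp(-\mu u)(Y'_u-Y_u)-\min(u,1)\,e.$$

Until either path leaves the ball,

$$dW=-(H(y)+\mu I)W\,du+O(\mu b^{-2})(1+|W|)\,du+O(\sqrt\alpha)(1+|W|)\,dB.$$

The matrix $H(y)+\mu I$ is positive semidefinite. By Itô's formula and Gronwall's inequality, the stopped process has $E|W_T|^2\le C(\mu b^{-2}+\alpha)T=o(1)$.

If neither path leaves the ball, then $|W_T+e|\le\alpha^{1/3}$. That event therefore has probability $o(1)$, and $Y$ leaves with probability at least $1/2-o(1)$. □

**Lemma A.2.** *For every $\eta>0$, all small $\alpha$, every initial law and every $t\le1/\alpha$,*

$$E\int_0^t\ell(Y_u)^2du\le C_\eta\,\alpha^{-\eta}(1+\alpha^{2/3}t).$$

*Proof. Smoothing the path.* Put $r=\alpha^{1/3}b^3$, and define $\bar Y$ by

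$$\dot{\bar Y}=-g(\bar Y)+\lambda Z,\qquad Z=Y-\bar Y,\qquad\lambda=\mu(\bar Y)+r,\qquad Z_0=0.$$

Let $\zeta$ be the first time at which $|Z|=\alpha^{1/3}=r/b^3$. Put $\mathcal E=Z^T(H(\bar Y)+\mu(\bar Y)I)Z\ge0$. Before $\zeta$,

$$d|Z|^2\le(-2\mathcal E-r|Z|^2+C\alpha)\,du+dM,\qquad d\langle M\rangle\le C\alpha|Z|^2du,$$

where $M$ is a martingale. For small $c_0$, the drift of $\exp(c_0r|Z|^2/\alpha)$ is therefore at most $C$. From now on, time integrals run over $[0,t\wedge\zeta]$. We obtain

$$\Pr\{\zeta\le t\}\le(1+Ct)\exp(-c_0b^3),\qquad E\int\mathcal E\le C\alpha t. \tag{A.5}$$

*Length in terms of curvature.* We reparametrize the values of $U$, as in Kurdyka (1998). Let

$$K(v)=\inf_y\{|g(y)|+|U(y)-v|\},\qquad\phi'(v)=\frac1{K(v)+r^2}.$$

The function $K$ is continuous. By (i), the set $\{K<s\}$ has measure at most $C_\eta s^{1-\eta}$ for $s\le1$. Summing over dyadic $s\ge r^2$ shows that $\phi$ varies by at most $C_\eta\alpha^{-\eta}$ over the range of $U$. Also

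$$\frac d{du}\phi(U(\bar Y))\le\tfrac12\phi'(U(\bar Y))\big(\lambda^2|Z|^2-|g(\bar Y)|^2\big).$$

Here $\phi'\lambda^2|Z|^2\le b^{-6}\lambda^2$. Since $K(U(y))\le|g(y)|$, we also have $\phi'|g|^2\ge|g|-r^2$. Finally, $|\dot{\bar Y}|\le|g(\bar Y)|+r^2+b^{-6}\lambda^2$. Thus $\Lambda=\int(|g(\bar Y)|+|\dot{\bar Y}|)$ satisfies

$$\Lambda\le C_\eta\alpha^{-\eta}+Cr^2t+Cb^{-6}\int\mu(\bar Y)^2. \tag{A.6}$$

*Curvature in terms of length.* Define successive episodes. Episode $i$ starts at the first time $u_i$, not before the end of the previous episode, at which $\mu_i:=\mu(Y_{u_i})\ge r$. It ends when $Y$ has moved a distance $\mu_i/b^2$, in which case we call it successful, or after time $b/\mu_i$, whichever comes first.

During episode $i$ we have $\mu(Y)\le2\mu_i$, so it contributes at most $4b\mu_i$ to $\int\mu(Y)^2$. In a successful episode completed by time $t\wedge\zeta$, the path $\bar Y$ moves at least $\mu_i/b^2-2r/b^3\ge\mu_i/(2b^2)$. At most one episode is incomplete. Lemma A.1 and the strong Markov property give

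$$\tfrac14E\sum_{u_i<t\wedge\zeta}\mu_i\le2b^2E\Lambda+C.$$

Since $\mu(\bar Y)\le\mu(Y)+r$, it follows that

$$E\int\mu(\bar Y)^2\le Cr^2t+Cb^3(E\Lambda+1). \tag{A.7}$$

Insert A.7 into A.6. The resulting term $Cb^{-3}E\Lambda$ is finite and can be absorbed on the left. So $E\Lambda$ and $E\int\mu(\bar Y)^2$ are both at most $C_\eta b^3(\alpha^{-\eta}+r^2t)$.

By A.1, A.2 and the inequality $\mathcal E^{2/3}\le r^2+\mathcal E/r$, before $\zeta$ we have

$$\ell(Y)^2\le C\big(\mu(\bar Y)^2+|g(\bar Y)|+r^2+\mathcal E/r\big).$$

Integrate, using A.5 for the last term and for the time after $\zeta$. Since $\eta$ is arbitrary, the powers of $b$ can be absorbed in $\alpha^{-\eta}$. □

### A.3 Shifting the Time of Observation

Fix $0<\varepsilon\le1/200$. For large $n$ put $\alpha=\alpha(n)$ and

$$\rho=\alpha^{1/3-\varepsilon},\qquad\delta=\alpha^{1/6+11\varepsilon},\qquad L=\alpha^{-2/3-15\varepsilon},\qquad\theta=\delta\rho=\alpha^{1/2+10\varepsilon}.$$

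Note that $\delta^2\ge b^2\sqrt\alpha$ and $2L\le1/\alpha$.

In A.4 take $a(u)=\alpha(i)$ for $t_i\le u<t_{i+1}$. By S3, on $[t_n/2,2t_n]$ we have $a\asymp\alpha$ and

$$|a(u)-a(u')|\le C\alpha(|u-u'|+\alpha)/t_n. \tag{A.8}$$

**Lemma A.3.** *Suppose that $0\le t_n-t_k\le\min(L,t_n/2)$ and $0\le\tau\le\delta\max(0,t_n-t_k-L/2)$. Let $Y$ solve A.4 from $Y_{t_k}=w(k)$. Then, uniformly in $k$, $\tau$ and $u\in[t_n+\tau,t_{n+1}+\tau]$,*

$$p_n\le C\alpha^{-1/2-2\varepsilon}E\,\ell(Y_u)^2+o(1).$$

*Proof.* We construct a process $\tilde Y$ that follows the recursion while its clock gains the time $\tau$, and whose law is close to that of $Y$. Steering by a drift of small Girsanov cost is the generalized coupling method (Hairer *et al.* 2011).

We first record two properties that $Y$ has on $[t_k,t_{n+1}+\tau]$ with probability $1-o(1)$:

$$\int\ell(Y)^2\le\alpha^{\varepsilon/2}\rho^2L,\qquad|Y_u-Y_{u'}|\le C(|u-u'|+\sqrt\alpha)\quad\text{for all }u,u'. \tag{A.9}$$

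The first follows from Lemma A.2 with $\eta=\varepsilon$. The second follows from the exponential martingale inequality on intervals of length $\sqrt\alpha$.

If $n-k<\alpha^{-1/2}$, then $\tau=0$ and A.9 gives $|Y_u-w(n)|\le C\sqrt\alpha$. In that case the last paragraph of the proof applies with $\tilde Y=Y$.

*Construction.* Otherwise, divide the steps from $k$ to $n$ into blocks $[k_j,k_{j+1})$ of between $\alpha^{-1/2}$ and $3\alpha^{-1/2}$ steps. Their durations are $\Delta_j=t_{k_{j+1}}-t_{k_j}\asymp\sqrt\alpha$. Start with $u_0=t_k$ and $\tilde Y_{u_0}=w(k)$, and define

$$D_j=\tilde Y_{u_j}-w(k_j),\qquad\ell_j=\ell(\tilde Y_{u_j}),$$

$$\delta_j=1_{\ell_j\le\rho}\min\{\delta,(\tau-u_j+t_{k_j})/\Delta_j\},\qquad u_{j+1}=u_j+(1+\delta_j)\Delta_j.$$

On $[u_j,u_{j+1}]$, let $\tilde Y$ solve A.4 with the added drift $-(\ell_j+\rho)D_j/(1+\delta_j)$. Given the past, $G_j=(B_{u_{j+1}}-B_{u_j})/\sqrt{u_{j+1}-u_j}$ is standard gaussian.

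The inputs are coupled to $G_j$ by Theorem 1.1 of Zhai (2018). It concerns a sum of $q$ independent identically distributed centered vectors in $\mathbb R^d$, each of norm at most $\beta$. The quadratic Wasserstein distance from this sum to the centered gaussian with the same covariance is at most $5\sqrt d\,\beta(1+\ln q)$.

Using $G_j$ and an auxiliary independent uniform variable, we may therefore draw the $q$ inputs of the block so that, given the past, they are independent with the correct law and

$$E_j\Big|\sum_i\xi(w(k_j),x(i))-\sqrt q\,\sigma(w(k_j))G_j\Big|^2\le Cb^2. \tag{A.10}$$

Here $E_j$ is expectation given everything before block $j$. The coupling can be chosen measurably in $w(k_j)$ (Villani 2009, Corollary 5.22).

Fix $d_0>0$ such that the closed $2d_0$-neighborhood of $\mathcal C$ lies in $\mathcal O$. We abandon the construction at the first $j$ for which one of the following occurs:

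- (a) $\operatorname{dist}(w(k_j),\mathcal C)>d_0$;
- (b) $\sum_{i\le j}\Delta_i\ell_i^2>\rho^2L/2$;
- (c) $|D_j|>\alpha^{-\varepsilon}\theta$.

Condition (c) is also checked at the final endpoint. After abandonment or completion, $\tilde Y$ follows A.4 and the inputs are drawn independently. In all cases the recursion has its original law.

*The cost of steering.* The added drift is adapted to the filtration of $B$, enlarged at the initial time by $w(k)$ and the auxiliary variables. The integral of its square is at most

$$C\alpha^{-2\varepsilon}\theta^2\rho^2L=C\alpha^{1+\varepsilon}.$$

By (G), the laws of $\tilde Y$ and $Y$ differ by $o(1)$. In particular, $\tilde Y$ satisfies A.9 with probability $1-o(1)$. In that case A.2 gives

$$\Delta_i\ell_i^2\le C\int_{u_i}^{u_i+\Delta_i}\ell(\tilde Y)^2+C\Delta_i\alpha^{2/3},$$

and the sum of these terms is $o(\rho^2L)$. So abandonment through (b) has probability $o(1)$. The same holds for (a), by hypothesis (ii). It remains to treat (c).

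*The mean of $D_{j+1}$.* Consider a block before abandonment. Drop the index from $D_j$, $\Delta_j$ and $\ell_j$, and put $y=\tilde Y_{u_j}$. Then $|D|\le\sqrt\alpha$. On $[0,\Delta]$ define noiseless paths by

$$\dot{\bar w}=-g(\bar w),\quad\bar w(0)=w(k_j),\qquad\dot{\bar y}=-(1+\delta_j)g(\bar y)-(\ell+\rho)D,\quad\bar y(0)=y.$$

By the inequalities of Burkholder and Gronwall, the two random paths deviate from these, at corresponding times, by $O(\alpha^{3/4})$ in every $L^p$. Expand $g$ to first order about the noiseless paths, with quadratic remainder, and take expectations. Gronwall's inequality then shows that the mean deviations are $O(\alpha\Delta)$.

Both noiseless paths stay within $C\sqrt\alpha$ of $y$. If $\delta_j>0$, then $|g(y)|\le C\rho^{3/2}$ and $|\bar y-y|\le C\Delta\rho^{3/2}$. Since $\delta\rho^{3/2}\le\sqrt\alpha$, in every case

$$\delta_jg(\bar y)=\delta_jg(y)+O(\alpha)=O(\sqrt\alpha).$$

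Hence $\bar y-\bar w=D+O(\alpha)$ throughout the block, and $g(\bar y)-g(\bar w)=H(y)D+O(\alpha)$. Consequently

$$\bar D:=E_jD_{j+1}=D-\Delta\big[(H(y)+(\ell+\rho)I)D+\delta_jg(y)\big]+O(\alpha\Delta),$$

where the bracket is $O(\sqrt\alpha)$. By A.1,

$$-2D^T(H(y)+\ell I)D-2\delta_jg(y)\cdot D\le\delta_j^2\ell^3\le\rho\theta^2.$$

Since also $\alpha^{3/2}\le\rho\theta^2$, we obtain

$$|\bar D|^2\le(1-2\Delta\rho)|D|^2+C\Delta\rho\theta^2. \tag{A.11}$$

*The variance of $D_{j+1}$.* Up to errors of $L^2$ norm $O(\Delta\alpha^{3/4})$, the deviations from the noiseless endpoints are

$$\sum_i\alpha(i)\xi(w(i),x(i))\qquad\text{and}\qquad\int_{u_j}^{u_{j+1}}\sqrt{a(u)}\,\sigma(\tilde Y_u)\,dB_u.$$

With $\bar\alpha=\Delta/q$, compare both with

$$\bar\alpha\sqrt q\,\sigma(w(k_j))G_j=\int_{u_j}^{u_{j+1}}\sqrt{\bar\alpha/(1+\delta_j)}\;\sigma(w(k_j))\,dB_u.$$

In the sum, freezing the state and the gain costs $C\alpha\Delta\sqrt\alpha$ in mean square, by 3.1 and A.8. The use of A.10 then costs $C\alpha^2b^2$. For the integral, A.8 and $\tau\le\delta t_n$ give $|a(u)-\bar\alpha|\le C\alpha\delta$, so the cost is $C\alpha\Delta(\delta^2+\alpha)$. Altogether,

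$$E_j|D_{j+1}-\bar D|^2\le C\alpha\Delta\delta^2\le C\Delta\rho\theta^2.$$

For $p\ge6$ we also have

$$E_j|D_{j+1}-\bar D|^p\le C_p\alpha^{3p/4}\le C_p\Delta\rho\theta^p.$$

For a centered vector $Z$, Taylor's formula gives $E|\bar D+Z|^p\le|\bar D|^p+C_p(|\bar D|^{p-2}E|Z|^2+E|Z|^p)$. Combining this with A.11, convexity and Young's inequality yields

$$E_j|D_{j+1}|^p\le(1-\Delta\rho)|D_j|^p+C_p\Delta\rho\theta^p.$$

By induction, the expectation of $|D_j|^p$ on the event of no earlier abandonment is at most $C_p\theta^p$. There are fewer than $\alpha^{-2}$ blocks. So abandonment through (c) has probability at most $C_p\alpha^{p\varepsilon-2}$, which is $o(1)$ for large $p$.

*Conclusion.* Without abandonment, the blocks with $\ell_j>\rho$ have total duration at most $L/2$. The remaining blocks suffice for the clock to gain exactly $\tau$, so the construction ends at time $t_n+\tau$.

Thus, with probability $1-o(1)$, we have $|\tilde Y_u-w(n)|\le C\sqrt\alpha$, and hence $\ell(w(n))\le C(\ell(\tilde Y_u)+\alpha^{1/3})$. Replace the law of $\tilde Y$ by that of $Y$ and apply Markov's inequality. □

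We can now prove A.3. If $\gamma<3/5$, choose $\varepsilon$ so small that $L=o(t_n)$. This is possible because $t_n\asymp\alpha^{-(1-\gamma)/\gamma}$. Choose $k$ with $3L/4\le t_n-t_k\le L$. Average Lemma A.3, with $u=t_n+\tau$, over $0\le\tau\le\delta L/4=\alpha^{-1/2-4\varepsilon}/4$. Lemma A.2 with $\eta=\varepsilon$, applied from time $t_n$, gives

$$p_n\le C\alpha^{-1/2-2\varepsilon}\,\alpha^{-\varepsilon}\,\alpha^{1/2+4\varepsilon}+o(1)=o(1).$$

If $\gamma<2/3$, choose $\varepsilon$ so that $\alpha(k)^{-3/2-4\varepsilon}=o(k)$. Divide the integers into consecutive stretches, where the stretch starting at $k$ has $\lceil\alpha(k)^{-3/2-4\varepsilon}\rceil$ elements. For each $n$ in a stretch, apply Lemma A.3 with this $k$ and $\tau=0$. Integrate over $u\in[t_n,t_{n+1}]$ and sum over $n$. The same calculation shows that the average of $p_n$ over the stretch tends to zero. Hence the Cesàro means of $p_n$ tend to zero.

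### A.4 Reduction to a Weighted Sum of Independent Variables

Put $\alpha=\alpha(n)$ and $k=k(n)=n-\lfloor\alpha^{-5/4}\rfloor$. Then $\alpha(i)\sim\alpha$ for $k\le i\le n$, and $T=t_n-t_k\sim\alpha^{-1/4}$.

If $\gamma<3/5$, then $p_n+p_{k(n)}\to0$. If $\gamma<2/3$, the map $n\mapsto k(n)$ is eventually at most two-to-one, by S3. The Cesàro means of $p_n+p_{k(n)}$ then tend to zero, so this sequence tends to zero along a set of density one. We restrict $n$ to that set. The assertion about the negative part of $H$ follows from $\mu\le\ell$.

Condition on $w(k)=y$. Outside an event of probability $o(1)$, we have $\operatorname{dist}(y,\mathcal C)\le d_0$ and $\ell(y)\le l:=2\alpha^{1/4+\varepsilon}$. All estimates below are uniform in such $y$. Write $g=g(y)$, $H=H(y)$, $s_i=w(i)-y$ and $\Pi_{i,j}=\prod_{i\le m<j}(I-\alpha(m)H)$.

Since $lT\to0$, telescoping in each eigendirection gives

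$$\|\Pi_{i,j}\|\le C,\qquad\sum_{k\le i<j}\alpha(i)\|H\Pi_{i+1,j}\|\le C. \tag{A.12}$$

By A.1, the component of $g$ along a unit eigenvector with eigenvalue $\lambda$ has square at most $l^3(|\lambda|+l)$. In that direction, $\sum_i\alpha(i)\Pi_{i+1,j}$ is at most $C\min(T,1/|\lambda|)$, and $\Pi_{k,n}$ is at most $\exp(-\lambda T)$. Hence

$$\Big|\sum_{k\le i<j}\alpha(i)\Pi_{i+1,j}\,g\Big|^2\le Cl^3T=o(l^2),\qquad|\Pi_{k,n}g|^2\le Cl^3/T=o(\alpha). \tag{A.13}$$

Let $\xi_i=\xi(w(i),x(i))1_{|s_i|\le l}$. As long as the preceding $|s_i|$ are at most $l$, equation 2.4 gives

$$s_j=\sum_{k\le i<j}\alpha(i)\Pi_{i+1,j}\,[-g+\xi_i+O(l^2)].$$

By Azuma's inequality and a union bound, with probability $1-o(1)$ the noise term is at most $b\sqrt{\alpha T}=o(l)$ for all $j\le n$. The remainder contributes $O(Tl^2)=o(l)$. By A.13 and induction, on this event $|s_j|\le l$ for all $j\le n$. Since $l^2=o(\sqrt\alpha)$, equations A.12 and A.13 then give

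$$g(w(n))=g+Hs_n+O(l^2)=\sum_{k\le i<n}\alpha(i)H\Pi_{i+1,n}\,\xi_i+o(\sqrt\alpha).$$

By 3.1 and A.12, replacing $\xi_i$ by $\xi(y,x(i))1_{|s_i|\le l}$ changes this sum by $O(\alpha l)$ in mean square. Therefore, up to a term tending to zero in probability,

$$\frac{g(w(n))}{\sqrt\alpha}=\sum_{k\le i<n}\frac{\alpha(i)}{\sqrt\alpha}\,H\Pi_{i+1,n}\,\xi(y,x(i)). \tag{A.14}$$

Given $y$, the summands are independent, centered and $O(\sqrt\alpha)$. In an eigenbasis of $H$, the covariance of the sum has entries

$$\Gamma_{pq}(y)\,\lambda_p\lambda_q\sum_{k\le i<n}\frac{\alpha(i)^2}{\alpha}\prod_{i<m<n}(1-\alpha(m)\lambda_p)(1-\alpha(m)\lambda_q).$$

Fix $\vartheta>0$. If $\lambda_p,\lambda_q\ge\vartheta$, telescoping shows that this entry equals $\Gamma_{pq}\lambda_p\lambda_q/(\lambda_p+\lambda_q)+o(1)$. Otherwise one of the eigenvalues, say $\lambda_p$, lies in $[-l,\vartheta)$. The corresponding diagonal entry is at most $C|\lambda_p|$ by A.12. By the Cauchy–Schwarz inequality, the entry in question is then $O(\sqrt\vartheta)$ for large $n$, and so is $\Sigma_{pq}(y)$. Letting $\vartheta\to0$, we see that the covariance is $\Sigma(y)+o(1)$.

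By the Lindeberg–Feller theorem, the law of A.14 is within $o(1)$ of that of $\Sigma(y)^{1/2}G$ in the bounded Lipschitz metric, uniformly in $y$. Since $w(n)-y\to0$ in probability and $\Sigma$ is continuous, 4.2 follows for bounded Lipschitz $F$. The laws of $(w(n),\Sigma(w(n))^{1/2}G)$ are tight, so it follows for all bounded continuous $F$. □
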